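\documentclass{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)}}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\Regret}{\mathsf{Regret}}

\title{A Short Proof of the Optimal Rates for\\ Caching and Model Multiplexing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A language model service can save work by caching its answers and by routing each query to the cheapest of several models. \citet{zhu2023} showed that a natural algorithm learns to do both with regret $\widetilde O(\sqrt T)$ over $T$ rounds, although it sees a cost only when the cache misses.

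We give a one-page proof of this theorem for the same algorithm. One identity splits the regret into two terms. A variance computation bounds the first, and Hoeffding's inequality together with the sum $\sum_j j^{-1/2}$ bounds the second. The resulting bound is also sharper. With cache size $L$, query set $\cQ$ and costs in $[B_1,B_2]$, the regret for two models is $O\big(B_2\sqrt{LT}+(B_2-B_1)\sqrt{|\cQ|T\log(T|\cQ|)}\big)$. For one model, $|\cQ|$ enters only through the logarithm. Both rates are optimal up to the logarithmic factor when $T\ge|\cQ|\ge2L$, and the offline guarantees follow from the same identity.
\end{abstract}

\section{Introduction}

Every call to a large language model is expensive, and many calls can be avoided. Some queries have been answered before, and others could be handled by a smaller model. \citet{zhu2023} formulated the problem of learning which answers to store and which model to call when neither the frequencies nor the costs of the queries are known. Their algorithm keeps a lower confidence bound for each cost, calls the model with the smallest bound, and caches the queries with the largest product of frequency and estimated cost. Their main result (Theorem~4 of that paper) bounds its regret by $\widetilde O(\sqrt T)$, with a coefficient proportional to $L^2|\cQ|B_2/B_1$.

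In this paper we prove a sharper bound with a much shorter argument. We compare the algorithm with the optimal policy \emph{at the query that actually arrives}, first pretending that the current cost estimates are correct and then paying for their error. The first part is averaged over the query. The second is summed along the sample path. This removes three pieces of work from the existing analyses.
\begin{itemize}
\item \textbf{Missing observations.} The original proof bounds the frequency of optimally cached queries from below, controls all their inter-arrival times, and cuts the time axis at their arrivals. Later analyses use a sensitivity lemma for the average loss, whose error terms must then be related to observation counts. We need neither step, because a cost error is charged only in a round in which that cost is observed.
\item \textbf{Unknown frequencies.} Earlier proofs use a deviation inequality for the empirical distribution, uniformly over time. We use only the variance of a binomial variable. This part of our proof is valid however inaccurate the cost estimates are, so it involves no high-probability event.
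\item \textbf{The choice of model.} The original proof bounds a routing regret and a caching regret separately, each by a case analysis of signs. In our decomposition, one term covers both wrong routing and wrong cost estimates in the cache. The proof is the same for any number of models.
\end{itemize}

Section~\ref{sec:form} sets up the problem, and Section~\ref{sec:main} treats the population, offline and online settings in turn. Section~\ref{sec:compare} recovers the bound of \citet{zhu2023} in its original form and explains a correction that this form needs when $L=0$ or $B_2/B_1$ is very close to one. The proof of the main theorem consists of identity~\eqref{eq:identity} and Appendix~\ref{app:online}. Appendices~\ref{app:offline} and~\ref{app:lower} contain the offline and lower bounds.

\subsection{Related work}

\paragraph{Caching with unknown costs}
The closest later work is that of \citet{liu2025a}, who view the one-model problem as a combinatorial bandit, and of \citet{liu2025b}, who extend this view to semantic caching. They improve the regret to $\widetilde O(\sqrt{|\cQ|T})$. This approach combines confidence events for both frequencies and costs with a sensitivity bound in which cost errors are weighted by arrival probabilities. Techniques for handling such weights were developed by \citet{wang2017} and \citet{liu2023}. Our proof shares its use of optimism with these papers, but needs no frequency event, sensitivity lemma or reweighting. \citet{yang2025} allow queries of different sizes and obtain $\widetilde O(\sqrt{L|\cQ|T})$ for a different algorithm. These caching results concern a single model. To our knowledge, the rate $\widetilde O(\sqrt{LT})$ for one model with unknown costs is new, as is our rate for the joint problem.

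\paragraph{Caching with known costs}
\citet{bura2021} prove gap-dependent bounds for the rule that caches the most frequent items. For adversarial requests, \citet{paschos2019} obtain the rate $\sqrt{LT}$ by online gradient methods. Our factor $\sqrt L$ has the same origin as theirs: the indicator vectors of two caches are within Euclidean distance $\sqrt{2L}$.

\paragraph{Optimistic algorithms}
Adding and subtracting a confidence bound, and then summing its widths, is standard in bandit theory \citep{auer2002,russo2014}. So is drawing all samples in advance \citep{lattimore2020}. \citet{zhu2023} already sum widths for the routing part of their regret. The observation that the cache always holds the highest scores is their Lemma~2, which we reprove. Our contribution is a decomposition under which these elementary steps and one variance computation suffice.

\section{Formulation}\label{sec:form}

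\subsection{Caching and model multiplexing}
Queries are drawn independently from a distribution $P$ on a finite set $\cQ$. There are $K$ models. Each call of model $k$ on query $q$ has a random cost in $[B_1,B_2]$ with mean $c_k(q)$, drawn afresh from a fixed law. Here $0<B_1<B_2$, and we write $\Delta=B_2-B_1$. A cache is a set $\cL\subseteq\cQ$ with $|\cL|\le L$, and a multiplexer is a map $\pi:\cQ\to[K]$. Cached queries are free, so we define
\[
\cost(q,\cL,\pi)=\one(q\notin\cL)\,c_{\pi(q)}(q),\qquad
\cost(\cL,\pi)=\sum_{q}P(q)\,\cost(q,\cL,\pi).
\]
Let $(\cL^\star,\pi^\star)$ minimize the latter. An online policy chooses $(\cL_t,\pi_t)$ from the past and then receives $q_t$. If $q_t\notin\cL_t$, it observes the cost of model $\pi_t(q_t)$ and may admit $q_t$ to the cache. Otherwise it observes no cost. Its regret is
\[
\Regret(T)=\sum_{t=1}^T\E\big[\cost(q_t,\cL_t,\pi_t)-\cost(q_t,\cL^\star,\pi^\star)\big].
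\]
The two settings of \citet{zhu2023} are $K=1$ and $K=2$. We treat them together by setting
\[
m=L\quad\text{if }K=1,\qquad\qquad m=K|\cQ|\quad\text{if }K\ge2.
\]
We assume $m\ge1$, since otherwise there is nothing to decide.

\subsection{Cost estimates}
Fix a parameter $\lambda\ge1$. After $n$ observations of the pair $(q,k)$ with average $\bar c$, its cost is estimated by
\begin{equation}\label{eq:lcb}
\hat c_k(q)=\max\Big(B_1,\ \bar c-\Delta\sqrt{\lambda/(2n)}\Big),\qquad\text{with }\hat c_k(q)=B_1\text{ if }n=0.
\end{equation}
We write $\hat c(q)=\min_k\hat c_k(q)$. All these estimates lie in $[B_1,B_2]$. The only concentration result we use is the inequality of \citet{hoeffding1963}: for fixed $n\ge1$,
\begin{equation}\label{eq:hoeffding}
|\bar c-c_k(q)|\le\Delta\sqrt{\lambda/(2n)}
\end{equation}
holds with probability at least $1-2e^{-\lambda}$.

\section{Optimal Caching and Model Multiplexing}\label{sec:main}

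\subsection{Population setting}
When the parameters are known, $\pi^\star$ picks a model of mean cost $c^\star(q)=\min_kc_k(q)$, and $\cL^\star$ holds the queries with the largest values of $P(q)c^\star(q)$. For any cache $\cL$, multiplexer $\pi$ and estimate $\hat c$, adding and subtracting $\hat c(q)$ in both costs gives
\begin{equation}\label{eq:identity}
\cost(q,\cL,\pi)-\cost(q,\cL^\star,\pi^\star)=g(q)+r(q),
\end{equation}
where
\begin{align*}
g(q)&=\big(\one(q\in\cL^\star)-\one(q\in\cL)\big)\,\hat c(q),\\
r(q)&=\one(q\notin\cL)\big(c_{\pi(q)}(q)-\hat c(q)\big)-\one(q\notin\cL^\star)\big(c^\star(q)-\hat c(q)\big).
\end{align*}
Thus $g$ is the excess cost if every miss on $q$ were priced at $\hat c(q)$, and $r$ corrects the prices.

\subsection{Finite sample setting: Offline learning}
The data are $N$ independent queries, each with one observed cost for every model. Let $\hat P$ be their empirical distribution. As in \citet{zhu2023}, $\hat\pi(q)$ is a model with the smallest average observed cost on $q$ (any model if $q$ is unseen), and $\hat\cL$ maximizes $\sum_{q\in\cL}\hat P(q)\hat c(q)$ over all caches.

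\begin{theorem}\label{thm:offline}
For all $N\ge1$ and $\lambda\ge\log(4K|\cQ|N)$,
\[
\E\big[\cost(\hat\cL,\hat\pi)-\cost(\cL^\star,\pi^\star)\big]\le B_2\sqrt{\frac{2L}{N}}+3\Delta\sqrt{\frac{\lambda m}{N}}.
\]
\end{theorem}

Appendix~\ref{app:offline} gives the proof. The estimators in Theorems~1 and~3 of \citet{zhu2023} correspond to $K=1$, $\lambda=\log(6|\cQ|N^2)$ and to $K=2$, $\lambda=\log(8|\cQ|N)$. The minimum sample size assumed there is not needed.

\subsection{Finite sample setting: Online learning}
Algorithm~\ref{alg} restates the online method of \citet{zhu2023}. Their Algorithm~1 is the case $K=1$, $\lambda=\log(6|\cQ|T^2)$, and their Algorithm~2 is the case $K=2$, $\lambda=\log(8|\cQ|T^2)$. We use arrival counts in place of empirical frequencies, which changes no comparison. Ties are broken by any fixed rule, and $\min\emptyset=\infty$.

\begin{algorithm}[!htbp]
\caption{Online caching and multiplexing \citep{zhu2023}}\label{alg}
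\begin{algorithmic}[1]
\State Start with $\cL=\emptyset$, counts $N(q)=0$ and estimates $\hat c_k(q)=B_1$.
\Statex At all times, the \emph{score} of $q$ is $S(q)=N(q)\hat c(q)$, and $\pi(q)$ is a model minimizing $\hat c_k(q)$.
\For{$t=1,\dots,T$}
\State Receive $q_t$ and increase $N(q_t)$ by one.
\If{$q_t\notin\cL$}
\State Call model $k=\pi(q_t)$, observe its cost, and update $\hat c_k(q_t)$ by \eqref{eq:lcb}.
\If{$|\cL|<L$} insert $q_t$ into $\cL$.
\ElsIf{$S(q_t)>\min_{q\in\cL}S(q)$} replace a cached query of least score by $q_t$.
\EndIf
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main theorem]\label{thm:online}
For all $T\ge1$ and $\lambda\ge\log(4K|\cQ|T^2)$, Algorithm~\ref{alg} satisfies
\[
\Regret(T)\le3B_2\sqrt{LT}+5\Delta\sqrt{\lambda mT}.
\]
\end{theorem}

Appendix~\ref{app:online} gives the proof. The first term comes from $g$ and pays for learning the frequencies. The second comes from $r$ and pays for learning the costs. The next result shows that neither can be dropped.

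\begin{theorem}\label{thm:lower}
Fix $K,L,\cQ,B_1,B_2,T$ with $|\cQ|\ge2L$, and any online policy, possibly randomized.
\begin{enumerate}
\item[(a)] If $T\ge L\ge1$, some instance has $\Regret(T)\ge B_2\sqrt{LT}/12$.
\item[(b)] If $K\ge2$ and $T\ge|\cQ|$, some instance has $\Regret(T)\ge\Delta\sqrt{|\cQ|T}/96$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:lower} gives the proof. Part~(a) contains the $\Omega(\sqrt T)$ lower bound in Theorem~2 of \citet{zhu2023}. For one or two models and $T\ge|\cQ|\ge2L$, Algorithm~\ref{alg} is therefore minimax optimal up to a factor $O(\sqrt\lambda)$.

\section{Recovering the Original Bound}\label{sec:compare}

Theorems~2 and~4 of \citet{zhu2023} state that $\Regret(T)\le CR_0$, where
\[
R_0=\frac{L^2\Delta B_2|\cQ|\log^2(T|\cQ|)}{B_1}\sqrt T=\rho\,B_2\sqrt{LT},
\qquad \rho=\frac{\Delta}{B_1}L^{3/2}|\cQ|\log^2(T|\cQ|).
\]

\begin{corollary}\label{cor}
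Let $L\ge1$ and $T|\cQ|\ge2$. Both online algorithms of \citet{zhu2023} satisfy $\Regret(T)\le(28+3/\rho)R_0$. In particular, one can take $C=31$ if $\rho\ge1$, and $C=35$ if $B_2\ge2B_1$.
\end{corollary}
\begin{proof}
The first term in Theorem~\ref{thm:online} equals $3R_0/\rho$. Since $\lambda\le5\log(T|\cQ|)$ and $m\le2L|\cQ|$, the second is at most $5\sqrt{10}\,(\log2)^{-3/2}R_0\le28R_0$. If $B_2\ge2B_1$, then $\rho\ge(\log2)^2>3/7$.
\end{proof}

The term $3/\rho$ and the condition $L\ge1$ are corrections that the original statement requires. Indeed, $R_0$ tends to zero as $B_1\uparrow B_2$ and vanishes at $L=0$, whereas by Theorem~\ref{thm:lower} the worst-case regret of the joint problem does neither. More precisely, for $|\cQ|\ge2L$ and $T\ge L\ge1$, part~(a) forces $C\ge1/(12\rho)$. So wherever in this range the original inequality is true with a constant $C$, Corollary~\ref{cor} proves it with the constant $28+36C$.

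The discrepancy arises in the last line of the original proof, where two terms of order $LB_2\sqrt{T\log(8T)}$ and $\Delta\sqrt{\lambda|\cQ|T}$ are absorbed into $R_0$. For all parameter values, our bound for two models is at most a constant times these two terms alone. The offline comparison is similar. For $L\ge1$, Theorem~\ref{thm:offline} gives the original rate $L\Delta\sqrt{B_2|\cQ|\lambda/(B_1N)}$ as soon as $\Delta^2L|\cQ|\lambda\ge B_1B_2$, a condition that fails only when the cost range is narrow.

\section{Conclusions}
The guarantees for caching and multiplexing follow from one identity, evaluated at the arriving query. The frequency error and the cost error can then be bounded separately and by elementary means. Two questions remain:
\begin{itemize}
\item Can a narrower confidence bound remove the factor $\sqrt\lambda$ between Theorems~\ref{thm:online} and~\ref{thm:lower}?
\item Does the same rate hold for queries of different sizes, with $L$ the largest number that fit in the cache? A single exchange then no longer keeps the cache empirically optimal.
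\end{itemize}

\newpage
\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:online}}\label{app:online}

\begin{proof}
A subscript $t$ denotes the value of a quantity at the start of round $t$. By~\eqref{eq:identity},
\[
\Regret(T)=\sum_{t=1}^T\E\,g_t(q_t)+\E\sum_{t=1}^Tr_t(q_t).
\]

\textbf{Step 1: the cache holds the highest scores.}
If $L=0$, then $g_t=0$ and we may go to Step~3. Otherwise, regard each empty slot as a cached item of score zero. We claim that no uncached query ever starts a round with a higher score than a cached item. Initially all scores are zero, and round $t$ changes only the score of $q_t$. On a hit this score increases, which preserves the claim. On a miss, let $\theta$ be the least cached score. The query $q_t$ replaces an item of score $\theta$ exactly when its new score exceeds $\theta$, so $\theta$ still separates the cached scores from the others. This proves the claim. As scores are nonnegative, the total score of $\cL_t$ is at least that of $\cL^\star$, that is, $\langle N_t,g_t\rangle\le0$.

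\medskip
\textbf{Step 2: the sum of $g_t$.}
The vector $g_t$ has at most $2L$ nonzero entries, so $\|g_t\|_2\le B_2\sqrt{2L}$. Let $n=t-1\ge1$ and $\hat P=N_t/n$. Then $\E\|P-\hat P\|_2^2=\sum_qP(q)(1-P(q))/n\le1/n$. Since $q_t$ is independent of the past, Step~1 and Cauchy--Schwarz give
\begin{equation}\label{eq:freq}
\E\,g_t(q_t)=\E\langle P,g_t\rangle\le\E\langle P-\hat P,g_t\rangle\le B_2\sqrt{2L/n}.
\end{equation}
The first round contributes at most $\|g_1\|_2$. As $1+\sum_{n=1}^{T-1}n^{-1/2}\le2\sqrt T$, we obtain
\[
\sum_{t=1}^T\E\,g_t(q_t)\le2B_2\sqrt{2LT}\le3B_2\sqrt{LT}.
\]

\textbf{Step 3: the sum of $r_t$.}
Draw $T$ costs for each pair $(q,k)$ in advance, and reveal the $j$-th at the $j$-th call of that pair. Let $E$ be the event that, for every pair and every $n\le T$, the first $n$ draws satisfy~\eqref{eq:hoeffding}. It fails with probability at most $2K|\cQ|Te^{-\lambda}\le1/(2T)$. Since $r_t\le2\Delta$ always, its failure contributes at most $\Delta$ to $\E\sum_tr_t(q_t)$.

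On $E$, every estimate based on $n\ge0$ observations satisfies
\begin{equation}\label{eq:width}
0\le c_k(q)-\hat c_k(q)\le2\Delta\sqrt{\lambda/(n+1)}.
\end{equation}
For $n\ge1$ this follows from \eqref{eq:lcb}, \eqref{eq:hoeffding} and $2n\ge n+1$. For $n=0$ the difference lies in $[0,\Delta]$. In particular $\hat c_t\le c^\star$, so the term subtracted in $r_t$ is nonnegative. Hence $r_t(q_t)\le0$ on a hit. A miss is the $j$-th call of some pair $(q_t,k)$, and the choice of $k$ gives $\hat c_t(q_t)=\hat c_{k,t}(q_t)$. Hence $r_t(q_t)\le2\Delta\sqrt{\lambda/j}$ by~\eqref{eq:width}.

At most $m$ pairs can contribute a positive amount. For $K\ge2$ there are only $m$ pairs. For $K=1$ and $q\notin\cL^\star$, we have $r_t(q)=-\one(q\in\cL_t)(c^\star(q)-\hat c_t(q))\le0$. If the contributing pairs are called $n_1,\dots,n_m$ times, then $\sum_in_i\le T$, so on $E$,
\[
\sum_{t=1}^Tr_t(q_t)\le\sum_{i=1}^m\sum_{j=1}^{n_i}2\Delta\sqrt{\lambda/j}\le4\Delta\sqrt\lambda\sum_{i=1}^m\sqrt{n_i}\le4\Delta\sqrt{\lambda mT}.
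\]
Adding the three contributions and using $\lambda mT\ge1$ proves the theorem.
\end{proof}

\section{Proof of Theorem~\ref{thm:offline}}\label{app:offline}

\begin{proof}
By~\eqref{eq:identity}, the excess cost is $\langle P,g\rangle+\langle P,r\rangle$. The choice of $\hat\cL$ gives $\langle\hat P,g\rangle\le0$, so $\E\langle P,g\rangle\le B_2\sqrt{2L/N}$ exactly as in~\eqref{eq:freq}.

Let $n(q)$ be the number of occurrences of $q$. Given the queries, \eqref{eq:hoeffding} holds for all observed pairs except with probability $2K|\cQ|e^{-\lambda}\le1/(2N)$. The exceptional event contributes at most $\Delta/N$, and outside it \eqref{eq:width} holds for all pairs. All models have the same number of observations at $q$, so $\hat\pi(q)$ also minimizes $\hat c_k(q)$. As in Step~3, it follows that $r(q)\le2\Delta\sqrt{\lambda/(n(q)+1)}$, and that $r(q)\le0$ if $K=1$ and $q\notin\cL^\star$.

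Put $A=\cL^\star$ if $K=1$ and $A=\cQ$ otherwise, so that $|A|\le m$. For $p=P(q)>0$, the binomial variable $n(q)$ satisfies
\[
\E\frac1{n(q)+1}=\frac{1-(1-p)^{N+1}}{(N+1)p}\le\frac1{Np}.
\]
By Jensen's inequality and Cauchy--Schwarz,
\[
\E\langle P,r\rangle\le\frac\Delta N+2\Delta\sqrt{\frac\lambda N}\sum_{q\in A}\sqrt{P(q)}\le3\Delta\sqrt{\frac{\lambda m}N}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We average over a cube of instances, following \citet{assouad1983}, with the paired perturbation of the uniform distribution used by \citet{paninski2008}. Let $1\le d\le T$ and $\epsilon=\frac14\sqrt{d/T}$. Draw $\sigma$ uniformly from $\{\pm1\}^d$, and define
\[
P_\sigma(j,s)=\frac{1+\epsilon s\sigma_j}{2d},\qquad(j,s)\in[d]\times\{\pm1\}.
\]

\begin{lemma}\label{lem:signs}
The posterior mean $\mu_j$ of $\sigma_j$ after $n\le T$ independent draws from $P_\sigma$ satisfies $\E|\mu_j|\le1/3$.
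\end{lemma}
\begin{proof}
Let $D$ be the number of draws of $(j,1)$ minus the number of draws of $(j,-1)$. The likelihood factors over the coordinates of $\sigma$, so the posterior odds of $\sigma_j=1$ are $((1+\epsilon)/(1-\epsilon))^D$. Thus $|\mu_j|=\tanh(|D|\operatorname{artanh}\epsilon)\le\epsilon|D|$, because $\tanh$ is subadditive on $[0,\infty)$. Given $\sigma$, the variable $D$ is a sum of $n$ independent terms with mean $\epsilon\sigma_j/d$ and second moment $1/d$. Therefore
\[
\E\mu_j^2\le\frac{\epsilon^2T}d+\Big(\frac{\epsilon^2T}d\Big)^2=\frac{17}{256}<\frac19.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to bound the regret averaged over $\sigma$, with the internal randomness of the policy fixed. In each round, $\mu_j$ denotes the posterior mean given the earlier rounds.

\medskip
\textbf{(a)} Take $d=L$, identify $2L$ of the queries with $[d]\times\{\pm1\}$, let $P=P_\sigma$, and let every cost equal $B_2$. The optimal cache has hit probability $(1+\epsilon)/2$. The posterior hit probability of $\cL_t$ is
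\[
\sum_{(j,s)\in\cL_t}\frac{1+\epsilon s\mu_j}{2L}\le\frac12+\frac\epsilon{2L}\sum_{j=1}^L|\mu_j|.
\]
By Lemma~\ref{lem:signs}, each round has expected regret at least $B_2\epsilon/3$. The total is at least $B_2\sqrt{LT}/12$.

\medskip
\textbf{(b)} Take $\cQ=[d]$. In each round draw $(j,s)$ from $P_\sigma$. The query is $j$, model~$1$ costs $(B_1+B_2+s\Delta)/2$, and every other model costs $(B_1+B_2)/2$. Reveal $s$ at the end of every round, which can only help the policy. The queries are uniform, and a wrong choice of model costs $\Delta\epsilon/2$ extra. Any choice at $j$ is wrong with posterior probability at least $(1-|\mu_j|)/2$. Since $\cost(\cL_t,\pi^\star)\ge\cost(\cL^\star,\pi^\star)$ and at least $d/2$ queries are uncached, the posterior regret of the round is at least
\[
\frac{\Delta\epsilon}{4d}\sum_{j\notin\cL_t}(1-|\mu_j|)\ge\frac{\Delta\epsilon}4\Big(\frac12-\frac1d\sum_{j=1}^d|\mu_j|\Big).
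\]
By Lemma~\ref{lem:signs}, its expectation is at least $\Delta\epsilon/24$. The total is at least $\Delta\sqrt{|\cQ|T}/96$.
\end{proof}

\end{document}
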